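# Exact convergence condition and sharp last-iterate rates of a gradient projection method for split equality and split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient projection method with the norm-free stepsize $\rho_kf(z_k)/\|\nabla f(z_k)\|^2$, $\rho_k\in(0,4)$, for a nonnegative convex function that vanishes at a feasible point. Vuong, Strodiot and Nguyen proved, under an angle condition and a lower bound on the stepsizes, that $f(z_k)\to0$ and $\{z_k\}$ converges weakly when $\rho_k$ stays away from $0$ and $4$. We keep the angle condition and weaken the stepsize bound to a gradient bound, which holds for all consistent split equality and split feasibility problems. We find the necessary and sufficient condition on $\{\rho_k\}$ for convergence on this class. For every $\{\rho_k\}$ and every $N$, we also determine the worst-case value of $f(z_N)$ up to absolute constants. A uniform rate exists if and only if $\rho_k\to0$ and $\sum\rho_k=\infty$. Among sequences fixed in advance and independent of $N$, the best rate is $N^{-2/3}$. We compute the optimal asymptotic constant for the class where $\sqrt{2f}$ is convex and Lipschitz. A Halpern variant has the same rate and converges strongly.

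**Keywords:** gradient projection method; Polyak stepsize; split equality problem; split feasibility problem; last iterate; strong convergence

**AMS Subject Classifications:** 65K05; 90C25; 47J25

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2,H_3$, nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, and bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$. Moudafi's *split equality problem* [1] reads

$$(SEP)\qquad\text{find }(x,y)\in C\times Q\text{ with }Ax=By.$$

For $H_3=H_2$ and $B=I$ it reduces to the *split feasibility problem* of Censor and Elfving [2],

$$(SFP)\qquad\text{find }x\in C\text{ with }Ax\in Q.$$

When they are consistent, both are instances of

$$(P)\qquad\min f(z)\quad\text{subject to }z\in S,$$

where $f\ge0$ is convex and the optimal value is zero. For $(SEP)$ take $f(x,y)=\frac12\|Ax-By\|^2$ and $S=C\times Q$. For $(SFP)$ take $f(x)=\frac12\|(I-P_Q)Ax\|^2$ and $S=C$.

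Byrne's CQ algorithm [3] needs an estimate of $\|A\|$. López et al. [4] avoided this with a stepsize of Polyak's type [5]. Vuong, Strodiot and Nguyen [6] extended their method to Problem $(P)$:

$$z_{k+1}=P_S(z_k-\lambda_kg_k),\qquad \lambda_k=\frac{\rho_kf(z_k)}{\|g_k\|^2},\qquad \rho_k\in(0,4),\tag{1}$$

with $g_k=\nabla f(z_k)$. Their main result [6, Theorem 3.1] assumes that $f$ is of class $C^1$ and that

- (C1) $\langle g_k,z_k-\bar z\rangle\ge2f(z_k)$ for all $k$ and all solutions $\bar z$;
- (C2) $\inf_k\lambda_k>0$;
- (C3) $\inf_k\rho_k(4-\rho_k)>0$.

It concludes that $f(z_k)\to0$ and that $\{z_k\}$ converges weakly to a solution. It gives no rate.

Rates for the *best* iterate are now well understood. For smooth convex functions, $\min_{k\le N}f(z_k)=O(1/N)$; see Hazan and Kakade [7] and Orabona and D'Orazio [8]. He et al. [9] proved that this is tight. An $O(1/N)$ rate for the adaptive CQ method is also announced in [10]. However, (1) is not a descent method, so a bound on the best iterate does not bound $f(z_N)$.

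The closest work on the *last* iterate is by Zamani and Glineur [11]; see also the account in [9]. They consider Polyak's method for a Lipschitz convex function $h$, which is (1) with $f=\frac12h^2$ and $\rho_k=2$, and state the bound $h(z_N)=O(N^{-1/4})$. They also give $O(N^{-1/2})$ variants that use momentum or parameters depending on $N$. Theorems 4.2 and 5.1(a) below show that the $N^{-1/4}$ bound cannot hold with a constant depending only on the Lipschitz constant and the initial distance. Sharp last-iterate results are known for subgradient methods whose stepsizes themselves are prescribed [12–14], but they do not cover (1).

In this paper we determine when the conclusion of [6, Theorem 3.1] holds and how fast $f(z_N)$ tends to zero. We allow subgradients, and we replace (C2) and (C3) by two weaker conditions:

- (C2′) There is $L>0$ such that $\|g_k\|^2\le2Lf(z_k)$ for all $k$.
- (C3′) $\sum_k\rho_k=\infty$, and there is $\sigma>0$ such that $\sum_{k=i}^j\rho_k(4-\rho_k)\ge\sigma$ whenever $i<j$, $\rho_i>2$ and $\rho_j>2$.

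Condition (C2) implies (C2′) with $L=2/\inf_k\lambda_k$. Conditions (C1) and (C2′) hold automatically for $(SEP)$ and $(SFP)$. Under these two conditions we prove the following.

First, (C3′) is sufficient for convergence, and whenever it fails there is a split feasibility problem on which the method fails. In particular, the condition $\sum\rho_k(4-\rho_k)=\infty$, suggested by Reich's theorem for nonexpansive mappings [15], is not sufficient.

Second, let $R$ be the distance from $z_0$ to the solution set. Put $\rho_{-1}=1$ and

$$E_N=\max_{-1\le m<N}\ \frac{\rho_m^2}{1+\sum_{m<k<N}\rho_k}.\tag{2}$$

For every sequence $\{\rho_k\}$ and every $N\ge1$, the worst-case value $W_N$ of $f(z_N)/(LR^2)$ satisfies

$$\frac{E_N}{120}\le W_N\le24E_N.\tag{3}$$

The lower bound already holds for linear problems in $\mathbb R^3$. It follows that the last iterate has no uniform rate under (C3). The choice $\rho_k=(k+1)^{-1/3}$, which (C3) excludes, gives $f(z_N)=O(N^{-2/3})$, and no prescribed sequence has a better order for all $N$.

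Third, we find the optimal asymptotic constant when $\sqrt{2f}$ is convex and Lipschitz. We also obtain the rate $N^{-2/3}$, together with strong convergence, for the Halpern-type [16] method of [6, Section 5].

These optimality statements concern the last iterate of (1) with prescribed parameters. Other algorithms, such as accelerated methods with line search [17], have faster rates.

Two ideas in the proofs come from earlier work. Comparing the iterates with earlier iterates, or with convex combinations of these and a solution, is a technique of Shamir and Zhang [18] and Zamani and Glineur [13]. Playing the size of the last step against the sum of the steps is used for prescribed stepsizes by Kornowski and Shamir [14].

Section 2 collects the tools. Section 3 contains the convergence theorem and its applications, and Section 4 proves that it is sharp. The optimal constant is computed in Section 5. Section 6 treats strong convergence, and Section 7 concludes.

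## 2. Preliminaries

Throughout, $S$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_S$ is the metric projection onto $S$. The function $f:H\to[0,\infty)$ is continuous and convex, and $\Omega=\{z\in S\mid f(z)=0\}$ is nonempty. Thus $0\notin\partial f(z)$ when $f(z)>0$. Since $f$ is weakly lower semicontinuous, if $z_k\in S$ and $f(z_k)\to0$, then all weak cluster points of $\{z_k\}$ lie in $\Omega$.

**Lemma 2.1** ([19, Theorem 5.5]). *Suppose that $\{\|z_k-\bar z\|\}$ is nonincreasing for each $\bar z\in\Omega$ and that all weak cluster points of $\{z_k\}$ lie in $\Omega$. Then $\{z_k\}$ converges weakly to a point of $\Omega$.*

**Lemma 2.2** ([20]). *Let $a_k\ge0$ satisfy $a_{k+1}\le(1-\alpha_k)a_k+\alpha_kb_k$, where $\alpha_k\in[0,1]$, $\sum\alpha_k=\infty$ and $\limsup b_k\le0$. Then $a_k\to0$.*

The next lemma records the standard one-step estimates.

**Lemma 2.3.** *Let $y,z\in S$, $f(z)>0$, $g\in\partial f(z)$, $\rho>0$, $\lambda=\rho f(z)/\|g\|^2$ and $z^+=P_S(z-\lambda g)$. Then*

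$$\|z^+-y\|^2\le\|z-y\|^2-\lambda\,[2\langle g,z-y\rangle-\rho f(z)],\tag{4}$$

$$\|z^+-y\|^2\le\|z-y\|^2-\lambda\,[(2-\rho)f(z)-2f(y)].\tag{5}$$

*If $\|g\|^2\le2Lf(z)$, then $\lambda\ge\rho/(2L)$ and*

$$f(z)-f(y)\le\sqrt{2Lf(z)}\,\|z-y\|,\qquad f(z)\le2f(y)+2L\|z-y\|^2.\tag{6}$$

*Proof.* For (4), use the nonexpansiveness of $P_S$ and expand $\|z-\lambda g-y\|^2$. The inequality $\langle g,z-y\rangle\ge f(z)-f(y)$ gives (5) and the first part of (6). The second part follows from $\sqrt{2Lf(z)}\,t\le\frac12f(z)+Lt^2$. ∎

## 3. A gradient projection method

**Algorithm 1**

**Step 1.** Choose $z_0\in S$ and put $k=0$.

**Step 2.** If $f(z_k)=0$, stop, and put $z_j=z_k$ for all $j>k$.

**Step 3.** Choose $g_k\in\partial f(z_k)$ and compute $z_{k+1}$ by (1).

**Step 4.** Increase $k$ by one and return to Step 2.

We write $f_k=f(z_k)$, $\sigma_k=\rho_k(4-\rho_k)$ and $R=\operatorname{dist}(z_0,\Omega)$.

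**Theorem 3.1.** *Let $\{z_k\}$ be generated by Algorithm 1, and assume (C1) and (C2′).*

*(a) For each $\bar z\in\Omega$ and each step performed, $\|z_{k+1}-\bar z\|^2\le\|z_k-\bar z\|^2-\sigma_kf_k^2/\|g_k\|^2$.*

*(b) For every $N\ge1$, $f(z_N)\le24LR^2E_N$.*

*(c) If (C3′) holds, then $f(z_k)\to0$ and $\{z_k\}$ converges weakly to a point of $\Omega$.*

*Proof.* Part (a), which is [6, Theorem 3.1(a)], follows from (4) and (C1).

**Proof of (b).** We may assume $f_N>0$, so that $f_k>0$ for all $k\le N$. Put $T_m=1+\sum_{m<k<N}\rho_k$.

*Successive minima.* Let $m_0$ be the largest $m\in\{-1,\dots,N-1\}$ with $\rho_m>\frac12$. As long as $m_j<N$, let $m_{j+1}$ minimize $f_k$ over $m_j<k\le N$. This ends with $m_J=N$ for some $J\ge1$. Put $\delta_0=0$ and $\delta_j=f_{m_j}$ for $j\ge1$. Then

$$0=\delta_0<\delta_1\le\dots\le\delta_J=f_N.$$

Put $\theta_0=\frac12$ and $\theta_j=\max\{\rho_k\mid m_j\le k<N\}$ for $1\le j<J$. The numbers $\theta_j$ are nonincreasing. By (2) and the monotonicity of $T_m$, for $0\le j<J$,

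$$\rho_k\le\theta_j\le\tfrac12\quad(m_j<k<N),\qquad\theta_j^2\le E_NT_{m_j}.\tag{7}$$

Finally, put $R_0=2R$ and, for $0\le j<J$,

$$q_j=\delta_{j+1}-(1-\theta_j)\delta_j,\qquad R_{j+1}=\frac{\theta_j\delta_{j+1}}{q_j}R_j.\tag{8}$$

Since $q_j\ge\theta_j\delta_{j+1}>0$, the numbers $R_j$ are positive and nonincreasing. Moreover $R_1=R$.

*Comparison points.* We construct $y_j\in S$, for $0\le j<J$, such that

$$f(y_j)\le(1-\theta_j)\delta_j,\qquad\|z_{m_j+1}-y_j\|\le\theta_jR_j.\tag{9}$$

By (a), we can take $y_0=P_\Omega z_0$. Suppose that $y_j$ has been found. For $m_j<k<N$,

$$(2-\rho_k)f_k-2f(y_j)\ge(2-\theta_j)\delta_{j+1}-2(1-\theta_j)\delta_j\ge q_j.$$

Hence (5) gives

$$\|z_{k+1}-y_j\|^2\le\|z_k-y_j\|^2-\frac{\rho_kq_j}{2L}\qquad(m_j<k<N).\tag{10}$$

If $j+1<J$, put $z=z_{m_{j+1}}$, $\kappa=\theta_{j+1}\delta_{j+1}/q_j\in(0,1]$ and $y_{j+1}=(1-\kappa)z+\kappa y_j$. Convexity, (9) and (10) give

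$$f(y_{j+1})\le\delta_{j+1}-\kappa q_j=(1-\theta_{j+1})\delta_{j+1},\qquad\|z-y_{j+1}\|\le\kappa\theta_jR_j=\theta_{j+1}R_{j+1}.$$

Since $\rho_{m_{j+1}}\le\theta_{j+1}$, inequality (5) shows that the step from $z$ does not increase the distance to $y_{j+1}$. This proves (9) for $j+1$.

*Summation.* The number $f_N-f(y_j)$ is at least $q_j$ and at least $f_N-\delta_j$. So (6) gives

$$\|z_N-y_j\|^2\ge\frac{(f_N-f(y_j))^2}{2Lf_N}\ge\frac{q_j}{2L}\Big(1-\frac{\delta_j}{f_N}\Big).$$

Summing (10) and using (9) and (7), we obtain

$$\frac{q_j}{2L}\Big(1-\frac{\delta_j}{f_N}\Big)T_{m_j}\le\|z_N-y_j\|^2+\frac{q_j}{2L}(T_{m_j}-1)\le\theta_j^2R_j^2\le E_NT_{m_j}R_j^2.$$

By (8), $(1-\theta_j)(\delta_{j+1}-\delta_j)=q_j(1-R_{j+1}/R_j)$. Since $\theta_j\le\frac12$, it follows that

$$(\delta_{j+1}-\delta_j)\Big(1-\frac{\delta_j}{f_N}\Big)\le4LE_N\,R_j(R_j-R_{j+1}).\tag{11}$$

Now sum (11) over $0\le j<J$. The left side is at least $\int_0^{f_N}(1-t/f_N)\,dt=f_N/2$. On the right, $R_0(R_0-R_1)=2R^2$ and $\sum_{j\ge1}R_j(R_j-R_{j+1})\le R^2$. Thus $f_N/2\le12LE_NR^2$.

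**Proof of (c).** We may assume that the algorithm does not stop. By (a) and (C2′),

$$\sum_k\frac{\sigma_kf_k^2}{\|g_k\|^2}\le R^2,\qquad\sum_k\sigma_kf_k\le2LR^2.$$

Also $\sum\sigma_k=\infty$. This follows from the first part of (C3′) if only finitely many $\rho_k$ exceed $2$, and from the second part otherwise. Hence $\liminf f_k=0$.

Put $s_k=\rho_kf_k/\|g_k\|$. Then $\|z_{k+1}-z_k\|\le s_k$, and $s_k\le\rho_kR/2$ by (C1) and (a). Call $k$ *exceptional* if $\rho_k>2$ and $\sigma_k<\sigma/2$. All other indices satisfy $\rho_k\le K\sigma_k$, where $K=\max\{\frac12,8/\sigma\}$. Along these indices,

$$s_k\le KR\sigma_k/2\qquad\text{and}\qquad s_k^2\le4K\sigma_kf_k^2/\|g_k\|^2\to0.\tag{12}$$

Fix $\delta>0$. For large $N$ with $f_N>\delta$, let $m<N<m'$ be the nearest indices at which $f_k\le\delta$. As $N\to\infty$ through such indices, $m\to\infty$ and

$$\sum_{m<k<m'}\sigma_k\le\frac1\delta\sum_{k>m}\sigma_kf_k\to0.$$

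Once this sum is below $\sigma/2$, (C3′) shows that $[m,m')$ contains at most one exceptional index. So one of $[m,N)$ and $[N,m')$ contains none, and (12) gives

$$\min\{\|z_N-z_m\|,\|z_N-z_{m'}\|\}\to0.$$

By (6), $\limsup_Nf_N\le2\delta$. Thus $f_k\to0$, and Lemma 2.1 completes the proof. ∎

**Corollary 3.2.** *Assume (C1) and (C2′), and let $\rho_k=(k+1)^{-1/3}$. Then $\{z_k\}$ converges weakly to a point of $\Omega$, and $f(z_N)\le24LR^2N^{-2/3}$ for all $N\ge1$.*

*Proof.* For $m\ge0$, the quotient in (2) is at most $i^{-2/3}/(1+(N-i)N^{-1/3})$, where $i=m+1$. This function of $i$ is log-convex on $[1,N]$ and is at most $N^{-2/3}$ at both endpoints. The quotient for $m=-1$ is also at most $N^{-2/3}$. Apply Theorem 3.1(b) and Lemma 2.1. ∎

*Remark 1.* In (b), (C1) served only to make the distances to $\Omega$ nonincreasing. If all $\rho_k\le2$, this follows from (5). Hence Corollary 3.2 holds without (C1). In particular, it covers every Problem $(P)$ with an $L$-Lipschitz gradient, because then $0\le f(z-\nabla f(z)/L)\le f(z)-\|\nabla f(z)\|^2/(2L)$.

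We turn to the split problems, which have the following additional structure.

- (H) $f=\frac12h^2$, where $h\ge0$ is continuous and convex, and $g_k=h(z_k)u_k$ with $u_k\in\partial h(z_k)$ and $\|u_k\|\le M$.

Condition (H) implies (C1), and it implies (C2′) with $L=M^2$. Writing $h_k=h(z_k)$, we get from (4) that

$$\|z_{k+1}-y\|^2\le\|z_k-y\|^2-2\lambda_kh_k\big[(1-\rho_k/4)h_k-h(y)\big]\qquad(y\in S).\tag{13}$$

In particular, for $\bar z\in\Omega$,

$$\|z_{k+1}-\bar z\|^2\le\|z_k-\bar z\|^2-\frac{\sigma_kh_k^2}{4M^2}.\tag{14}$$

**Lemma 3.3.** *Assume (H). For $\bar z\in\Omega$ and $n<N$,*

$$h_N\le h_n+\frac M4\|z_n-\bar z\|\max_{n\le k<N}\rho_k.\tag{15}$$

*If $\rho_k=(k+1)^{-1/3}$, then $h_N\le2MRN^{-1/3}$ for all $N\ge1$.*

*Proof.* Assume $h_N>0$. Let $m$ minimize $h_k$ over $n\le k\le N$. Put $\theta=\frac14\max_{n\le k<N}\rho_k$ and $y=(1-\theta)z_m+\theta\bar z$. Then $h(y)\le(1-\theta)h_m$, so (13) gives $\|z_N-y\|\le\|z_m-y\|\le\theta\|z_n-\bar z\|$. Now (15) follows from $h_N\le h(y)+M\|z_N-y\|$.

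For the second claim, there are at least $N/2$ indices $k$ with $\lfloor N/2\rfloor\le k<N$. Each satisfies $N^{-1/3}\le\rho_k\le\min\{1,(2/N)^{1/3}\}$. By (14), one of them, say $n$, has $h_n^2\le\frac83M^2R^2N^{-2/3}$. Apply (15), and note that $\sqrt{8/3}+2^{1/3}/4<2$. ∎

For $(SEP)$, (H) holds with $h(x,y)=\|Ax-By\|$ and $M^2=\|A\|^2+\|B\|^2$. For $(SFP)$, it holds with $h(x)=\operatorname{dist}(Ax,Q)$ and $M=\|A\|$. Algorithm 1 then becomes Algorithm 1-SEP or 1-SFP of [6], and Theorem 3.1 and Lemma 3.3 give the following two results.

**Proposition 3.4.** *Let $(SEP)$ be consistent. Under (C3′), $\{(x_k,y_k)\}$ converges weakly to a solution and $\|Ax_k-By_k\|\to0$. If $\rho_k=(k+1)^{-1/3}$, then*

$$\|Ax_N-By_N\|\le2\sqrt{\|A\|^2+\|B\|^2}\;R\,N^{-1/3}\qquad(N\ge1).$$

**Proposition 3.5.** *Let $(SFP)$ be consistent. Under (C3′), $\{x_k\}$ converges weakly to a solution and $\operatorname{dist}(Ax_k,Q)\to0$. If $\rho_k=(k+1)^{-1/3}$, then*

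$$\operatorname{dist}(Ax_N,Q)\le2\|A\|R\,N^{-1/3}\qquad(N\ge1).$$

## 4. Sharpness of the convergence theorem

In this section and the next, $\{\rho_k\}\subset(0,4)$ is fixed before the problem is chosen. We first show that (C3′) cannot be weakened.

**Theorem 4.1.** *If (C3′) fails, there are a consistent split feasibility problem in separable Hilbert spaces and a starting point such that $f(z_k)\not\to0$ and $\{z_k\}$ does not converge weakly to a solution.*

*Proof.* If $\sum\rho_k<\infty$, take $C=\mathbb R\times\{0\}$, $Ax=x_1+x_2$, $Q=\{0\}$ and $z_0=(1,0)$. Then $z_{k+1}=(1-\rho_k/4)z_k$ has a nonzero limit, while the only solution is $0$. From now on, suppose that the second part of (C3′) fails.

*A family of problems.* Let $\mathcal A$ be a family of continuous affine functions on $H_1$ with $a(0)\le0$ and $\|\nabla a\|\le\frac13$ for all $a\in\mathcal A$. Put

$$Ax=(x,0)\in H_1\times\mathbb R,\qquad Q=\{(x,t)\mid a(x)\le t\ \text{ for all }a\in\mathcal A\}.$$

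We say that $a\in\mathcal A$ *governs* $z$ if $a(z)>0$ and

$$b(z)\le\frac{1+\langle\nabla a,\nabla b\rangle}{1+\|\nabla a\|^2}\,a(z)\qquad\text{for all }b\in\mathcal A.\tag{16}$$

The fraction in (16) is at least $\frac45$. The projection of $Az$ onto the half-space $\{a(x)\le t\}$ is $(z-\kappa\nabla a,\kappa)$, where $\kappa=a(z)/(1+\|\nabla a\|^2)$. Condition (16) says that this point lies in $Q$, so it equals $P_QAz$. Hence $f(z)=\frac12\kappa a(z)$ and $\nabla f(z)=\kappa\nabla a$. If $a$ governs $z_k$, we therefore have

$$z_{k+1}=P_C\Big(z_k-\frac{\rho_k}2\frac{a(z_k)}{\|\nabla a\|^2}\nabla a\Big).\tag{17}$$

*The data.* There are pairs $i<j$ with $\rho_i,\rho_j>2$ and $\sum_{k=i}^j\sigma_k$ arbitrarily small, which forces $i$ to be large. We may take $j$ to be the first index after $i$ with $\rho_j>2$. Thus, with $j_0=-1$, we can choose $j_{n-1}+1<i_n<j_n$ for $n\ge1$ such that

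$$(4-\rho_{i_n})+(4-\rho_{j_n})+\sum_{i_n<k<j_n}\rho_k\le\tau_n:=10^{-n}.$$

Define $t_n,t_n'>0$ by

$$t_n^2=\rho_{i_n}/2-1,\qquad(t_n')^2=-\prod_{i_n<k\le j_n}(1-\rho_k/2).$$

Both squares lie in $[1-\tau_n,1)$.

Let $e,e_*,w_1,w_1',w_2,w_2',\dots$ be an orthonormal basis of $H_1$. Put $C=\{e_*\}^\perp$, $v_n=(e+w_n')/\sqrt2$ and $z_0=w_1$. Let $\mathcal A$ consist of the functions

$$a_n(x)=\varepsilon_n\langle w_n-t_nv_n,x\rangle,\qquad b_n(x)=\tfrac15\langle v_n-t_n'w_{n+1},x\rangle,$$

$$d_n(x)=\varepsilon_n\big(\langle2w_n+K_ne_*,x\rangle-\beta_n\big),$$

with positive constants to be chosen. The point $0$ is a solution.

*The trajectory.* We first prescribe which function is used in (17) at each step, and verify (16) afterwards. Suppose that $z_{j_{n-1}+1}=r_nw_n$ with $r_n>0$; initially $r_1=1$.

For $j_{n-1}<k<i_n$ we use $d_n$. Up to $k=i_n$ this gives $z_k=\xi_kw_n$, where

$$2\xi_k-\beta_n=\pi_k(2r_n-\beta_n),\qquad\pi_k=\prod_{j_{n-1}<l<k}\Big(1-\frac{2\rho_l}{4+K_n^2}\Big).$$

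Choose $K_n\ge2$ so that $\pi_{i_n}\ge1-\tau_n$. Then choose $\beta_n\in(0,r_n)$ so that $\pi_{i_n}<\beta_n/(2r_n-\beta_n)<\pi_{i_n-1}$. It follows that $\xi_k>\beta_n$ for $j_{n-1}<k<i_n$, and that $(1-\tau_n)r_n\le\xi_{i_n}<\beta_n$.

For $k=i_n$ we use $a_n$, and for $i_n<k\le j_n$ we use $b_n$. To follow these steps, let $u,v\in C$ be orthonormal and let $a$ be a positive multiple of $\langle u-tv,\cdot\rangle$. Steps (17) starting from $ru$ stay on the line through $ru$ and $rtv$, and each multiplies the value of $a$ by $1-\rho_k/2$. They reach $rtv$ when the product of these factors is $-t^2$. Hence

$$z_{i_n+1}=t_n\xi_{i_n}v_n,\qquad z_{j_n+1}=r_{n+1}w_{n+1},\qquad r_{n+1}=t_n't_n\xi_{i_n}\ge(1-\tau_n)^2r_n.$$

This trajectory does not depend on the numbers $\varepsilon_n$.

*Verification of (16).* For $j_{n-1}<k\le i_n$, the only functions that can be positive at $z_k$ are $a_n(z_k)=\varepsilon_n\xi_k$ and $d_n(z_k)=\varepsilon_n(2\xi_k-\beta_n)$. The prescribed one is positive and strictly larger than the other. For this pair, the fraction in (16) tends to $1$ as $\varepsilon_n\to0$. So we can fix $\varepsilon_n\le1$ small enough that (16) holds at these finitely many points and both gradients have norm at most $\frac13$.

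For $i_n<k\le j_n$, we have $z_k=r[(1-\vartheta)v_n+\vartheta t_n'w_{n+1}]$, where $r=t_n\xi_{i_n}$ and $0\le\vartheta(1+(t_n')^2)\le\frac1{20}$. Then $b_n(z_k)\ge0.19\,r$. Every other function in $\mathcal A$ is at most $0.1\,r$ at $z_k$, because $\langle v_m,v_n\rangle=\frac12$ for $m\ne n$. So (16) holds here too.

The trajectory is therefore the one generated by Algorithm 1. Since $\inf r_n>0$, both $f(z_{i_n+1})$ and $\langle e,z_{i_n+1}\rangle$ stay away from zero, while $\langle e,z_{i_n}\rangle=0$. ∎

For example, (C3′) fails whenever $\rho_k\to4$, however slowly.

We now show that Theorem 3.1(b) is sharp for every sequence and every $N$.

**Theorem 4.2.** *For every $N\ge1$ there are a $2\times3$ matrix $A$ and a point $z_0$ in the plane $S=\{x\in\mathbb R^3\mid x_3=0\}$ such that Algorithm 1, applied to $f(x)=\frac12\|Ax\|^2$, satisfies*

$$f(z_N)\ge\frac1{120}\|A\|^2R^2E_N>0.$$

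*This problem is an $(SFP)$ with $Q=\{0\}$, and also an $(SEP)$ with $B=0$.*

*Proof.* Let $m$ attain the maximum in (2). Put $T=1+\sum_{m<k<N}\rho_k$ and $c=(2T)^{-1/2}$. For $\eta>0$ let

$$A=\begin{pmatrix}0&c&\sqrt{1-c^2}\\ \eta&-\eta&0\end{pmatrix}.$$

Then $\Omega=\{0\}$, and $\|A\|\to1$ as $\eta\to0$. With $b=x_1-x_2$, step $k$ from $(x_1,x_2,0)$ is

$$x_1^+=x_1-\lambda\eta^2b,\quad x_2^+=x_2-\lambda(c^2x_2-\eta^2b),\quad\lambda=\frac{\rho_k}2\,\frac{c^2x_2^2+\eta^2b^2}{c^2x_2^2-2c^2\eta^2x_2b+2\eta^4b^2}.\tag{18}$$

Suppose first that $m\ge0$. We choose $z_0$ so that $z_m$ lies on the first axis. Substituting $x_2=\eta y$ in (18) gives

$$y^+=y-\lambda(c^2y-\eta b),\qquad\lambda=\frac{\rho_k}2\,\frac{c^2y^2+b^2}{c^2y^2-2c^2\eta yb+2\eta^2b^2},\qquad b=x_1-\eta y.$$

In the variables $(x_1,y)$, the step extends continuously to $\eta=0$ wherever $y\ne0$. For $\eta=0$ and $x_1=1$, it fixes $x_1$ and sends $y$ to

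$$\Phi_k(y)=\Big(1-\frac{\rho_kc^2}2\Big)y-\frac{\rho_k}{2y}.$$

Since $\rho_kc^2<2$, each $\Phi_k$ is an increasing homeomorphism of $(0,\infty)$ onto $\mathbb R$.

For $t\in[-1,1]$ put $y(t)=\Phi_0^{-1}\circ\dots\circ\Phi_{m-1}^{-1}(t)$, with $y(t)=t$ if $m=0$. For $\eta=0$, the orbit of $(1,y(t))$ reaches $(1,t)$ at time $m$. Before that time, its second coordinate stays in a compact subset of $(0,\infty)$ independent of $t$. Hence, for small $\eta$, the $m$th iterate is continuous in $t$, and it tends to $(1,t)$ uniformly as $\eta\to0$. By the intermediate value theorem, its second coordinate vanishes for some $t_\eta$.

Take $z_0=(1,\eta y(t_\eta),0)$. Then $R\to1$, and $z_m=(\xi_\eta,0,0)$ with $\xi_\eta\to1$. By (18),

$$z_{m+1}=\xi_\eta\,(1-\rho_m/4,\ \rho_m/4,\ 0).$$

In the original variables, (18) extends continuously to $\eta=0$ wherever $x_2\ne0$, and there it multiplies $x_2$ by $1-\rho_kc^2/2$. Moreover,

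$$\Pi:=\prod_{m<k<N}(1-\rho_kc^2/2)\ge1-c^2T/2=\tfrac34.$$

Therefore

$$\lim_{\eta\to0}\frac{f(z_N)}{\|A\|^2R^2}=\frac{c^2}2\Big(\frac{\rho_m}4\Big)^2\Pi^2\ge\frac9{1024}E_N>\frac{E_N}{120}.$$

If $m=-1$, take $z_0=(0,1,0)$. The limit is then $\frac12c^2\Pi^2\ge\frac9{64}E_N$. In both cases a small $\eta$ gives the claim. ∎

Let $W_N$ be the supremum of $f(z_N)/(LR^2)$ over all problems and all runs with $R>0$ that satisfy (C1) and (C2′). Put $\Sigma_N=\sum_{k=0}^{N-1}\rho_k$.

**Corollary 4.3.** *The estimate (3) holds for all $N\ge1$. Moreover:*

*(a) $W_N\to0$ if and only if $\rho_k\to0$ and $\sum\rho_k=\infty$. Under (C3), $\inf_NW_N>0$.*

*(b) For every sequence $\{\rho_k\}$, $\limsup N^{2/3}W_N>0$.*

*These statements remain true if the supremum is restricted to split feasibility problems or to split equality problems.*

*Proof.* Theorems 3.1(b) and 4.2 give (3). The terms $m=N-1$ and $m=-1$ of (2) give

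$$E_N\ge\max\{\rho_{N-1}^2,\ (1+\Sigma_N)^{-1}\}.\tag{19}$$

This proves the necessity in (a) and the claim about (C3). Conversely, let $\rho_k\to0$ and $\Sigma_N\to\infty$. The terms of (2) with $m\ge n$ are at most $\sup_{m\ge n}\rho_m^2$, and each of the finitely many other terms tends to zero. So $E_N\to0$.

If $E_N=o(N^{-2/3})$, then (19) gives $\rho_k=o(k^{-1/3})$. Hence $\Sigma_N=o(N^{2/3})$, which contradicts (19). ∎

## 5. The optimal constant

Let $V_N$ be the supremum of $h(z_N)/(MR)$ over all problems and all runs with $R>0$ that satisfy (H), with any choice of subgradients. This class contains $(SEP)$ and $(SFP)$, so the upper bounds below apply to them. The lower bounds in this section use nonsmooth functions.

**Theorem 5.1.**

*(a) If $\rho_k=\rho$ for all $k$, then $\dfrac\rho4\le V_N\le\dfrac\rho4+\dfrac2{\sqrt{N\rho(4-\rho)}}$.*

*(b) For every sequence $\{\rho_k\}$, $\limsup N^{1/3}V_N\ge\big(\frac3{4e}\big)^{1/3}$.*

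*(c) For $\rho_k=\big(\frac{16}{9(k+1)}\big)^{1/3}$, $\lim N^{1/3}V_N=\big(\frac3{4e}\big)^{1/3}$.*

*Proof.* Let $0<c\le\frac12$ and $\bar c=\sqrt{1-c^2}$. On $\mathbb R^3$ take $S=\{x_3=0\}$, $z_0=(1,0,0)$ and

$$h(x)=\max\{0,\ cx_1+\bar cx_3,\ c(x_1-x_2),\ cx_1+\bar cx_2\}.$$

Here $M=1$ and $R\le1$. The three nonzero pieces are all active on the positive first axis. Use the gradient of $cx_1+\bar cx_3$ for $k<N-1$; each such step multiplies $z_k$ by $1-\rho_kc^2/2$. Use the gradient of $c(x_1-x_2)$ for $k=N-1$; this sends $(\xi,0,0)$ to $\xi(1-\rho_{N-1}/4,\rho_{N-1}/4,0)$. Evaluating the last piece gives

$$V_N\ge\Big(c+(\bar c-c)\frac{\rho_{N-1}}4\Big)\prod_{k=0}^{N-2}\Big(1-\frac{\rho_kc^2}2\Big).\tag{20}$$

Letting $c\to0$, or taking $c^2=1/(4+\Sigma_N)$, we get

$$V_N\ge\rho_{N-1}/4,\qquad V_N\ge\tfrac12(4+\Sigma_N)^{-1/2}.\tag{21}$$

(a) The lower bound is in (21). The upper bound follows from (14) and (15).

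(b) We may assume $V_N=O(N^{-1/3})$. Then $\liminf N^{-2/3}\Sigma_N>0$ by (21). Fix $b>\frac32$. Infinitely many $N$ satisfy

$$\Sigma_N\le bN\rho_{N-1}.\tag{22}$$

Indeed, otherwise $\Sigma_{N-1}>(1-\frac1{bN})\Sigma_N$ for all large $N$, which gives $\Sigma_N=O(N^{1/b})=o(N^{2/3})$.

For large $N$ satisfying (22), take $c^2=2/(3\Sigma_N)$ in (20). Then $c\to0$, and the product is at least $e^{-1/3}-o(1)$. By the arithmetic–geometric mean inequality,

$$c+\frac{\rho_{N-1}}4\ge3\Big(\frac{c^2\rho_{N-1}}{16}\Big)^{1/3}\ge\Big(\frac9{8bN}\Big)^{1/3}.$$

Letting $b\downarrow\frac32$ proves (b).

(c) Write $\rho_k=a(k+1)^{-1/3}$, where $a^3=\frac{16}9$. For each $b>\frac32$, (22) now holds for all large $N$. So the lower bound in (b) holds for the lower limit.

For the upper bound, translate and rescale so that $M=R=1$ and $P_\Omega z_0=0$. Assume $h_N>0$. Fix $\varepsilon\in(0,\frac12)$, put $n=\lceil\varepsilon N\rceil$ and $n'=\lceil(1-\varepsilon)N\rceil$, and let $N$ be so large that $n<n'<N$. Let

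$$c=\min_{n\le k\le n'}\frac{h_k}{\|z_k\|},$$

attained at $k=j$. By (14),

$$\|z_{n'}\|\le\exp\Big(-\frac{c^2}8\sum_{n\le k<n'}\sigma_k\Big).\tag{23}$$

With $s_k=\lambda_k\|g_k\|$, inequality (13) reads

$$\|z_{k+1}-y\|^2\le\|z_k-y\|^2-2\lambda_kh_k(h_k-h(y))+s_k^2.\tag{24}$$

Since $\rho_k<2$ is decreasing, Theorem 3.1(a) gives $\sum_{n\le k<N}s_k^2\le\rho_n$.

Let $D\subset S$ be the segment $[0,z_j]$. Convexity gives $h(y)\le c\|y\|$ on $D$. Hence $h(P_Dz_k)\le c\|z_k\|\le h_k$ for $j\le k\le n'$. Applying (24) with $y=P_Dz_k$ for $j\le k<n'$, we find

$$\operatorname{dist}(z_{n'},D)^2\le\sum_{j\le k<n'}s_k^2.$$

Now fix $y=P_Dz_{n'}$ and sum (24) over $n'\le k<N$. This gives

$$\sum_{n'\le k<N}2\lambda_kh_k(h_k-h(y))\le\rho_n.$$

Let $i$ minimize $h_k$ over $n'\le k<N$, and put $\Delta=h_i-h(y)$. If $\Delta>0$, then $2\lambda_k\ge\rho_k$ yields $\Delta^2\sum_{n'\le k<N}\rho_k\le\rho_n$. In either case,

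$$h_i\le c\|z_{n'}\|+O(N^{-1/2}),$$

with a constant depending only on $\varepsilon$. Inequality (15), applied from the index $i$, and (23) now give

$$h_N\le\Big(c+\frac{\rho_{n'}}4\Big)\exp\Big(-\frac{c^2}8\sum_{n\le k<n'}\sigma_k\Big)+O(N^{-1/2}).$$

As $N\to\infty$,

$$N^{1/3}\rho_{n'}\to a(1-\varepsilon)^{-1/3},\qquad N^{-2/3}\sum_{n\le k<n'}\sigma_k\to6a\big[(1-\varepsilon)^{2/3}-\varepsilon^{2/3}\big].$$

The quantity $\sup_{t\ge0}(t+p)e^{-qt^2}$ is continuous in $p,q>0$. Putting $t=cN^{1/3}$ and letting first $N\to\infty$ and then $\varepsilon\to0$, we obtain

$$\limsup N^{1/3}V_N\le\sup_{t\ge0}\Big(t+\frac a4\Big)e^{-3at^2/4}.$$

The function on the right is log-concave, and $t=a/2$ is a critical point because $a^3=\frac{16}9$. Its maximum is $\frac34ae^{-1/3}=(\frac3{4e})^{1/3}$. ∎

The examples for the rates have so far depended on $N$. In infinite dimensions, slow convergence also occurs on a single problem.

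**Proposition 5.2.** *Let $\sum\sigma_k=\infty$ and $\eta_k\to0$. There are a problem with $S=H=\ell^2$ and a run satisfying (H) with $M=1$ such that $h(z_N)\ge\eta_N\rho_{N-1}$ for infinitely many $N$. In particular, under (C3) the convergence $f(z_k)\to0$ can be arbitrarily slow.*

*Proof.* Denote the coordinates by $(t,p_1,q_1,p_2,q_2,\dots)$, and start from $t=\frac12$, $p_n=2^{-n}$, $q_n=0$. Let $\psi(t)=t^2$ for $|t|\le\frac12$ and $\psi(t)=|t|-\frac14$ otherwise. With $\varepsilon_n\in(0,\frac12]$ to be chosen, let $h$ be the supremum of

$$\psi(t),\quad\varepsilon_1(p_1-q_1),\quad q_1,\quad\varepsilon_2(p_2-q_2),\quad q_2,\quad\dots,$$

and let $h^{(n)}$ be the maximum of the first $2n+1$ functions. Always use the gradient of the first active function. A step on $\psi$ multiplies $t$ by $1-\rho_k/4$, so the values along the run for $h^{(n)}$ are positive. By (14), their lower limit is zero.

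Put $N_0=0$, and suppose that $\varepsilon_1,\dots,\varepsilon_{n-1}$ and $N_{n-1}$ have been chosen. Take $K\ge N_{n-1}$ such that $\eta_N\le2^{-n-2}$ for $N>K$. Choose $\varepsilon_n$ so that $\varepsilon_n2^{-n}<\min_{k\le K}h^{(n-1)}(z_k)$ along the run for $h^{(n-1)}$. Let $k>K$ be the first index with $h^{(n-1)}(z_k)<\varepsilon_n2^{-n}$, and put $N_n=k+1$.

The run for $h^{(n)}$ has the same points $z_0,\dots,z_k$. Its next step uses $\varepsilon_n(p_n-q_n)$ and produces $q_n=2^{-n-2}\rho_k$. By construction, no function of a later block is active at $z_0,\dots,z_{N_n}$. So the run for $h$ has these same points, and $h(z_{N_n})\ge\eta_{N_n}\rho_{N_n-1}$. ∎

## 6. Strong convergence of the method

The strong convergence theorem [6, Theorem 5.1] also assumes (C3) and gives no rate. We use its iteration with vanishing parameters.

**Algorithm 2**

**Step 1.** Choose $w,z_0\in S$ and put $k=0$.

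**Step 2.** Put $\rho_k=(k+1)^{-1/3}$ and $\alpha_k=1/(k+2)$. If $f(z_k)=0$, put $w_k=z_k$. Otherwise choose $g_k\in\partial f(z_k)$ and put $w_k=P_S(z_k-\lambda_kg_k)$, with $\lambda_k$ as in (1).

**Step 3.** Put $z_{k+1}=\alpha_kw+(1-\alpha_k)w_k$.

**Step 4.** Increase $k$ by one and return to Step 2.

**Theorem 6.1.** *Let $\{z_k\}$ be generated by Algorithm 2, and assume (C2′). Put $p=P_\Omega w$ and $R=\max\{\|z_0-p\|,\|w-p\|\}$. Then $z_k\to p$ strongly, and*

$$f(z_N)\le100\,LR^2N^{-2/3}\qquad(N\ge1).$$

*Proof.* Since $\rho_k\le1$, inequality (5) gives $\|w_k-p\|^2\le\|z_k-p\|^2-\rho_kf_k/(2L)$. Hence all $z_k$ and $w_k$ lie within distance $R$ of $p$, and

$$\|z_{k+1}-p\|^2\le\|z_k-p\|^2-\frac{\rho_kf_k}{2L}+\alpha_kR^2.\tag{25}$$

Put $n=\lfloor N/2\rfloor$, $\theta=\rho_n$ and $\delta=22LR^2\theta^2$. Then $N^{-1/3}\le\theta\le(2/N)^{1/3}$. For $n\le k<N$ we have $\frac34\theta\le\rho_k\le\theta$ and $\alpha_k\le\theta^3$. Over this range, $\sum\alpha_k\le1$ and $\sum\rho_k\ge\frac12N^{2/3}$. Summing (25) therefore gives

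$$\min_{n\le k<N}f_k\le8LR^2N^{-2/3}\le\delta.$$

If $f_N\le\delta$, the asserted bound holds. Otherwise, let $m$ be the last index in $[n,N)$ with $f_m\le\delta$, and put $y=(1-\theta)z_m+\theta p$. Then $f(y)\le(1-\theta)f_m$. We claim that

$$\|w_k-y\|\le\theta R,\qquad\|z_{k+1}-y\|\le(\theta+2\theta^3)R\qquad(m\le k<N).\tag{26}$$

For each $k$ the second inequality follows from the first, because $\|z_{k+1}-w_k\|\le2\alpha_kR$. For $k=m$, (5) gives $\|w_m-y\|\le\|z_m-y\|\le\theta R$. For $k>m$ we have $f_k>\delta$, so $(2-\rho_k)f_k-2f(y)\ge\theta\delta$. By (5) and induction,

$$\|w_k-y\|^2\le(\theta+2\theta^3)^2R^2-\frac{3\theta}{8L}\,\theta\delta\le\Big(\theta^2+8\theta^4-\frac{33}4\theta^4\Big)R^2\le\theta^2R^2.$$

This proves (26). By (6),

$$f_N\le2\delta+18LR^2\theta^2=62LR^2\theta^2\le100LR^2N^{-2/3}.$$

In particular, all weak cluster points of the bounded sequence $\{z_k\}$ lie in $\Omega$. Since $p=P_\Omega w$, we get $\limsup\langle w-p,z_k-p\rangle\le0$. Finally,

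$$\|z_{k+1}-p\|^2\le(1-\alpha_k)\|z_k-p\|^2+2\alpha_k\langle w-p,z_{k+1}-p\rangle,$$

and Lemma 2.2 gives $z_k\to p$. ∎

Theorem 6.1 applies to every consistent $(SEP)$ with $L=\|A\|^2+\|B\|^2$ and to every consistent $(SFP)$ with $L=\|A\|^2$. The algorithm does not use these norms.

## 7. Conclusions

On the class defined by (C1) and (C2′), the method (1) converges for every problem exactly when (C3′) holds, and its worst-case error at iteration $N$ is of order $LR^2E_N$. The usual condition (C3) gives convergence but rules out any uniform last-iterate rate. Parameters of order $k^{-1/3}$ give the best rate that a prescribed sequence can achieve for all $N$, and this rate is kept when a Halpern step is added.

We have not determined the optimal constant for the split problems alone. We also do not know whether (C3′) is necessary for the split equality version of the algorithm.
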